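\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\trim}{trim}
\DeclareMathOperator{\clip}{clip}

\title{Subset-Optimal Private Estimation of Many Properties at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dick, Kulesza, Sun and Suresh showed that a monotone property of a dataset in $[-R,R]$ has a private estimator that competes, up to additive error $\beta$, with a benchmark tested only on large subsets of the data. The price is a factor $O(L)$ in the privacy parameter, where $L=\ln(R/\beta)$. For $m$ properties, composition raises the price to $O(mL)$. We show that most of this increase can be avoided under pure differential privacy. Any $m$ monotone M-estimators, a class that contains means, quantiles and $\ell_p$ minimizers, have total price $O(L+\log^3 m)$, against a lower bound of $\Omega(L+\log^2\min\{m,R/\beta\})$. So $\exp(L^{1/3})$ of them cost the same as one, up to a constant. For arbitrary monotone properties the price is $\Theta(L)$ when $m\le L/\log L$, and at most $L\cdot m^{o(1)}$ in general. These savings end where the original setting ends. The price is $\Omega(mL)$ if monotonicity is dropped, if the data lie in the plane, or if the algorithm may evaluate the properties only on subsets of its input.
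\end{abstract}

\section{Introduction}

A differentially private algorithm \cite{DMNS} pays for each answer it publishes, and analysts seldom want only one. A summary of a numerical dataset may contain a mean, many quantiles and several robust estimates of location. How accurate can all of these be at the same time?

For a single property, Dick, Kulesza, Sun and Suresh \cite{DKSS} proposed a strong standard called \emph{subset optimality}. On each dataset, the error should be comparable to the change in the property caused by deleting a few points. They met this standard for every Lipschitz property that is monotone under stochastic dominance, with ``a few'' meaning $O(L/\eps)$ and $L$ the logarithm of the ratio of range to precision. Linder, Raskhodnikova, Smith and Steinke \cite{LRSS} later obtained the same bound for all real-valued properties, and a packing argument shows that it is tight. For one property, therefore, the bound cannot be improved and monotonicity gives no advantage in accuracy.

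In this work we ask what happens for $m$ properties. Two approaches are available. Splitting the privacy budget gives $O(mL/\eps)$ deletions. Publishing the whole distribution function with the binary tree mechanism \cite{DNPR,CSS} gives $O(L^2/\eps)$. Neither gives the single-property bound for a growing number of properties.

To see why one might do better, consider a list of salaries and a hundred monotone summaries of it. Each summary takes about $L$ bits to write down, and composition charges for all $100L$ bits. Now add $r$ employees. If we know every $\rho$-th new salary in sorted order, we know the new distribution function to within $\rho$ points. By monotonicity, this fixes all the summaries up to the effect of $O(\rho)$ deletions. The new employees thus contribute only about $Lr/\rho$ bits that matter, however many summaries there are. The difficulty is that an algorithm must also avoid revealing the finer details, and it has no earlier version of the list to compare against.

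We construct algorithms that overcome this difficulty. We begin with M-estimators, which include the means, quantiles and $\ell_p$ minimizers studied in \cite{DKSS}, and then treat all monotone properties. Finally, we prove lower bounds that limit both the savings and the settings in which they are possible.

\section{Problem formulation}

A dataset $D$ is a finite multiset of points in $[-R,R]$. The distance $d(D,D')$ is the number of additions and removals needed to turn $D$ into $D'$, and $B(D,r)=\{D':d(D,D')\le r\}$. An algorithm $A$ is $\eps$-differentially private ($\eps$-DP) if $\Pr[A(D)\in S]\le e^{\eps}\Pr[A(D')\in S]$ for every event $S$ whenever $d(D,D')=1$. Throughout, $0<\eps\le1$, the ratio $R/\beta$ exceeds a large absolute constant, and
\[
L=\ln(R/\beta).
\]

A \emph{property} $\theta$ maps nonempty datasets to $[-R,R]$. As in \cite{DKSS}, properties are Lipschitz, and we take the constant to be $1$: moving every point by at most $t$ changes $\theta$ by at most $t$. We write $D\preceq D'$ if, for every $z$, the fraction of points that are at least $z$ is no larger in $D$ than in $D'$.

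\begin{definition}
A property is \emph{monotone} if $D\preceq D'$ implies $\theta(D)\le\theta(D')$. It is a \emph{monotone M-estimator} if for every $y$ there is a nondecreasing function $\psi_y$ such that, for all nonempty $D$,
\[
\theta(D)\ge y\iff \sum_{x\in D}\psi_y(x)\ge0 .
\]
\end{definition}

Monotone M-estimators are monotone. The choice $\psi_y(x)=\operatorname{sign}(x-y)|x-y|^{p-1}$ gives the $\ell_p$ minimizer for $p>1$, and in particular the mean. The choice $\psi_y(x)=\ind{x\ge y}-\tau$, with $0<\tau\le1$, gives the $\lceil\tau|D|\rceil$-th largest point, which we call the $\tau$-quantile. Expectiles and Huber estimators are further examples. The larger class of monotone properties also contains trimmed means.

For an integer $\lambda\ge1$ and $|D|>\lambda$, let $\Delta_\theta(D,\lambda)$ be the diameter of the set of values $\theta(D')$ over all $D'\subseteq D$ with $|D'|\ge|D|-\lambda$.

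\begin{definition}
An algorithm $A$ is \emph{$(\lambda,\alpha,\beta)$-optimal} for $\theta_1,\dots,\theta_m$ if, for all $i$ and all $D$ with $|D|>\lambda$,
\[
\EE\,|A_i(D)-\theta_i(D)|\le\alpha\,\Delta_{\theta_i}(D,\lambda)+\beta .
\]
If $A$ is also $\eps$-DP, its \emph{price} is $c=\eps\lambda$.
\end{definition}

\begin{remark}
The subset-based risk of \cite{DKSS} at privacy level $1/\lambda$ is at most $\Delta_\theta(D,\lambda)$, by using a constant estimator. It is at least $\Delta_\theta(D,\lambda)/(2e^2)$ by their Lemma 3. Hence, on datasets with $|D|>\lambda$, each coordinate of $A$ is subset-optimal in their sense with parameters $2e^2\alpha$, $\beta$ and $c$. Our upper bounds have $\alpha=1$, and our lower bounds hold for every finite $\alpha$.
\end{remark}

\noindent\textbf{Notation.} Let $\trim(D,j,k)$ be $D$ without its $j$ smallest and $k$ largest points. In the order $\preceq$, it increases with $j$ and decreases with $k$. Let $G_D(z)$ be the number of points of $D$ that are at least $z$, and let $K(D,D')=\max_z|G_D(z)-G_{D'}(z)|$. Note that $K\le d$. We write $[N]=\{1,\dots,N\}$.

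\subsection{Our Contributions}

\paragraph{Many properties for the price of one.} Any $m$ monotone M-estimators have price $O(L+\log^3m)$ (Theorem~\ref{thm:M}). This is optimal for $m\le\exp(L^{1/3})$. The main tool is a private algorithm for running many binary searches at once, using a tree of correlated noise that is grown from the searches themselves. For arbitrary monotone properties, Theorem~\ref{thm:general} gives the optimal price $O(L)$ for $m\le L/\log L$, and an overhead subpolynomial in $m$ beyond that. Neither bound depends on $|D|$.

\paragraph{Limits on further improvement.} Theorem~\ref{thm:lower} shows that the price of one cannot cover more than $\exp(O(\sqrt L))$ quantiles. It also gives three neighboring settings in which composition is optimal. Table~\ref{tab} collects the results. Our upper bounds are information-theoretic: we make no claim of efficient running time, and we do not optimize constants.

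\begin{table}[ht]
\centering\small
\caption{The price of $m\le(R/\beta)^{1/4}$ properties, for datasets of unrestricted size. The prior bounds follow from composing \cite{DKSS} or \cite{LRSS}, and from the binary tree mechanism (Remark~\ref{rem:all}).}
\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}\hline
Setting & Prior upper bound & New upper bound & Lower bound\\\hline
Monotone M-estimators & $O(L\min\{m,L\})$ & $O(L+\log^3m)$ & $\Omega(L+\log^2m)$\\\hline
Monotone properties & $O(L\min\{m,L\})$ & $L\,e^{O\left(\sqrt{\log(2+m\log L/L)}\right)}$ & $\Omega(L+\log^2m)$\\\hline
Not monotone & $O(mL)$ & -- & $\Omega(mL)$\\\hline
Monotone, planar data & $O(mL)$ & -- & $\Omega(mL)$\\\hline
Monotone, subset queries & $O(mL)$ & -- & $\Omega(mL)$\\\hline
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Accuracy measured by deletions.} Fang, Dong and Yi \cite{FDY} and Brown et al.\ \cite{BLMS} study statistics that grow when points are added, which is a different notion of monotonicity. Linder et al.\ \cite{LRSS} handle any single real-valued function. Afzali, Ashtiani and Smith \cite{AAS} handle vector-valued functions, with a stronger convex-hull guarantee and a number of deletions polynomial in the dimension. The algorithms of \cite{LRSS,AAS} evaluate the function only on subsets of the input. Theorem~\ref{thm:lower}(c) shows that no algorithm of that kind can match our bounds.

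\paragraph{Quantiles and distribution functions.} The closest results concern $m$ quantiles on a domain of size $N$. Kaplan, Schnapp and Stemmer \cite{KSS} obtain rank error $O(\log N\log^2m/\eps)$ for $m\le N$. Imola et al.\ \cite{Imola} obtain $O((\log N+\log^2m)/\eps)$ under pure privacy, provided the target ranks are $\Omega(m\log m\log N/\eps)$ apart. They add correlated noise to the target ranks, whose order is public. Theorem~\ref{thm:M} has one more factor of $\log m$ in the second term. It needs no separation, and it applies to estimators for which the relevant parts of the data are not known in advance.

Dwork et al.\ \cite{DNRR} release the whole distribution function of $n$ points with error $O((\log N+\log^2n)/\eps)$ at constant confidence. When $R/\beta$ is polynomially related to $n$, this is again of order $L^2/\eps$. The squared logarithm is necessary for continual counting \cite{HL,BDL}, and we use that result in Theorem~\ref{thm:lower}(a).

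\paragraph{Techniques.} Lemma~\ref{lem:envelope} uses the likelihood envelope of Fitzsimons \cite{Fitz}, who also bounds likelihoods over a ball of datasets through a small family of surrogates. For deterministic maps the envelope is the inverse sensitivity mechanism \cite{AD}. Privately cutting off the tails before estimating is taken from \cite{DKSS}. Our stopping rule is a smooth relative of the between-thresholds test \cite{BSU}, and its accounting resembles target charging \cite{CL}. Dyadic rounding is familiar from private interior-point algorithms \cite{BNS}, and the choice of radius in Lemma~\ref{lem:thin} is a form of region growing \cite{LR}.

\section{Subset-Optimal M-Estimators}\label{sec:M}

Our first result is the following.

\begin{theorem}\label{thm:M}
For any $m$ monotone M-estimators there is an $\eps$-DP, $(\lambda,1,\beta)$-optimal algorithm with price $\eps\lambda=O(L+\log^3m)$.
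\end{theorem}

We first reduce to a finite problem. Let $N$ be the least power of two with $2R/N\le\beta/4$, and let $\eta=\beta/(4R)$, so that $\log(N/\eta)=O(L)$. Round the data and the property values down to the grid $\{-R+2Rj/N:0\le j<N\}$, which we identify with $[N]$. This preserves monotonicity and the M-estimator condition. For the rounded problem, suppose that whenever $|D|>\lambda$ the output $y\in[N]^m$ satisfies
\begin{equation}\label{eq:goal}
\theta_i(\trim(D,0,\lambda))\le y_i\le\theta_i(\trim(D,\lambda,0))\qquad\text{for all }i
\end{equation}
with probability at least $1-\eta$. Rounding commutes with trimming, and it moves each end of this interval by at most $\beta/2$. The unrounded interval contains $\theta_i(D)$ and has length at most $\Delta_{\theta_i}(D,\lambda)$. Failure adds at most $2R\eta=\beta/2$ to the expected error. So the algorithm is $(\lambda,1,\beta)$-optimal. In Sections~\ref{sec:M} and~\ref{sec:general}, all datasets lie in $[N]$ and our goal is \eqref{eq:goal}.

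\subsection{From Bounded Leakage to Privacy}

We will design procedures that are not private but reveal little about which dataset in a ball was used. We then convert them into private algorithms.

\begin{definition}
Let $X$ be a nonempty set of datasets and $Y$ a finite set. A \emph{kernel} assigns to each $D\in X$ a measure $P_D$ on $Y$ with total mass in $[1/2,1]$. It is \emph{$(\kappa,E)$-bounded} if, for all $D_0\in X$ and all real $r\ge0$,
\[
\sum_{y\in Y}\ \max_{D\in X\cap B(D_0,r)}P_D(y)\le e^{\kappa r+E}.
\]
\end{definition}

For probability measures, the logarithm of the left side is the maximal leakage \cite{IWK} on the ball. The next two lemmas are proved in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:envelope}
Let $P$ be $(\eps/4,E)$-bounded. The algorithm that outputs $y$ with probability proportional to $\sup_{D'\in X}e^{-\eps d(D,D')/2}P_{D'}(y)$ is $\eps$-DP on all datasets. If $D\in X$, then with probability at least $1-\eta$ its output lies in the support of $P_{D'}$ for some $D'\in X$ with $d(D,D')\le\frac4\eps(E+\ln\frac{10}\eta)$.
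\end{lemma}

\begin{lemma}\label{lem:cover}
Let $r\ge0$ and let $\rho\ge1$ be an integer.
\begin{enumerate}
\item[(a)] $B(D_0,r)$ has a partition into at most $(2N+1)^{r/\rho}$ classes such that $K(D,D')\le2\rho$ within each class.
\item[(b)] Let $\nu_1,\dots,\nu_M\in\mathbb R^N$ satisfy $\|\nu_i\|_1\le1$. Then $B(D_0,r)$ has a partition into at most $(20M)^{r/\rho}$ classes such that, within each class, $\sum_z|\nu_i(z)|\,|G_D(z)-G_{D'}(z)|\le3\rho$ for all $i$.
\end{enumerate}
\end{lemma}

\subsection{Private Decision Trees}

A \emph{linear decision tree} is a binary tree in which each internal node $v$ has a test
\[
Q_v(G)=Q_v(0)+\sum_{z\in[N]}\nu_v(z)G(z),\qquad\|\nu_v\|_1\le1 .
\]
The \emph{path of $D$} starts at the root and goes right at $v$ exactly when $Q_v(G_D)\ge0$. We show that many such paths can be followed privately, each until it reaches a leaf or a nearly tied test.

\begin{theorem}\label{thm:trees}
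Fix $m$ linear decision trees of depth at most $H\ge1$, and let $0<\eta\le1/2$. There is an $\eps$-DP algorithm that, on every $D$ and with probability at least $1-\eta$, returns for each tree a node $v$ on the path of $D$ that is a leaf or satisfies $|Q_v(G_D)|\le b^*$, where
\[
b^*=O\!\left(\frac{\log(N/\eta)+\log^3(2mH)}{\eps}\right).
\]
\end{theorem}

The underlying procedure is Algorithm~\ref{alg:grow}. With $C_0$ a large absolute constant, its parameters are
\begin{gather*}
n=\lceil m\ln(10m)\rceil,\qquad h=\lceil C_0\ln n\rceil,\qquad\sigma=\frac{216h}{\eps},\qquad
\rho=\Big\lceil\frac{12}\eps\ln\frac{10(2N+1)}\eta\Big\rceil,\\
T=3\Big\lceil\max\Big\{2\sigma h,\ \frac{12}\eps\ln(20mH)\Big\}\Big\rceil,\qquad b=2\rho+T+T\ln(20nH).
\end{gather*}
It maintains a partition of $[N+1]$ into intervals $I_\omega$, possibly empty, whose addresses $\omega$ are strings over $\{-,0,+\}$. At the extra location we set $G_D(N+1)=\nu_v(N+1)=0$. A \emph{block} is a current interval whose address contains no $0$, and its \emph{depth} is the length of its address. All other current intervals are singletons. For $z$ in the current interval $I_\omega$, the noise $Z(z)$ is the sum of $\xi_{\omega'}$ over the nonempty prefixes $\omega'$ of $\omega$.

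\begin{algorithm}[ht]
\caption{Searching with a growing noise tree (not private by itself)}\label{alg:grow}
\textbf{Input:} Dataset $D$ and $m$ linear decision trees.
\begin{enumerate}
\item Draw independent $\xi_\omega\sim\mathrm{Lap}(\sigma)$ for all addresses of length $1,\dots,h$. Start with the single block $I_\emptyset=[N+1]$.
\item For rounds $t=1,\dots,n$:
\begin{enumerate}
\item Pick a tree uniformly. Let $v_1,\dots,v_k$ be the internal nodes on the path of $D$, and $v_{k+1}$ its leaf.
\item Put $a_j=\exp\big((b-|Q_{v_j}(G_D+Z)|)/T\big)$ and $S_j=1+a_1+\dots+a_j$ for $j\le k$, with $S_0=1$ and $S_{k+1}=\infty$. Select $v_j$ with probability $p_j=1/S_{j-1}-1/S_j$.
\item If $v_j$ is internal, draw a location $z_t$, equal to $z$ with probability $|\nu_{v_j}(z)|$. With the remaining probability, or if $v_j$ is a leaf, draw nothing.
\item If $z_t$ lies in a block $I_\omega$ of depth less than $h$, split it into $I_{\omega-}=\{z\in I_\omega:z<z_t\}$, $I_{\omega0}=\{z_t\}$ and $I_{\omega+}=\{z\in I_\omega:z>z_t\}$.
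\end{enumerate}
\item For each tree, output the first node selected in it, or its root if it was never picked.
\end{enumerate}
\end{algorithm}

Note that $p_j=a_j/(S_{j-1}S_j)$ for $j\le k$, and $p_{k+1}=1/S_k$. If round $t$ selects $v_j$, define a measure $\chi_t$ on locations by
\begin{equation}\label{eq:chi}
\chi_t=\sum_{i=1}^k\gamma_i\,|\nu_{v_i}|,\qquad
\gamma_i=\ind{i=j}+\ind{i<j}\frac{a_i}{S_{j-1}}+\ind{i\le j}\frac{a_i}{S_j}.
\end{equation}
It records how sensitive $\ln p_j$ is to each location. Let $I_t(x)$ be the block containing $x$ at the start of round $t$, or the empty set if $x$ is in no block. A run on $D$ is \emph{good} if the following hold.
\begin{enumerate}
\item[(G1)] Every tree is picked.
\item[(G2)] For every address, the sum of $|\xi_\omega|$ over its nonempty prefixes is at most $T$.
\item[(G3)] Every selected node $v$ is a leaf or has $|Q_v(G_D)|\le2b$, and each of its proper ancestors $w$ has $|Q_w(G_D)|>2\rho$.
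\item[(G4)] Every location $x$ has $\sum_t\chi_t(I_t(x))\le17h$.
\end{enumerate}
Let $P_D(y)$ be the probability that the run on $D$ is good and outputs $y$. In Appendix~\ref{app:trees} we prove the following, with $X$ the set of all datasets.

\begin{lemma}\label{lem:good}
On every $D$, the run is good with probability at least $1/2$.
\end{lemma}

\begin{lemma}\label{lem:leak}
The kernel $P$ is $(\eps/4,0)$-bounded.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Apply Lemma~\ref{lem:envelope} to $P$. With probability at least $1-\eta$, the result is the output of a good run on some $D'$ with $d(D,D')\le\frac4\eps\ln\frac{10}\eta\le\rho$. Each test differs by at most $\rho$ between $D$ and $D'$. By (G1) and (G3), each returned node is therefore on the path of $D$, and it is a leaf or has $|Q_v(G_D)|\le2b+\rho$. Take $b^*=2b+\rho$.
\end{proof}

\subsection{M-Estimation}

For an integer $\Lambda$, a dataset with $|D|>2\Lambda$ and an integer $|j|\le\Lambda$, define the \emph{window}
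\[
W_j(D)=\trim(D,\Lambda+j,\Lambda-j).
\]
Once the tails of $D$ have been clipped, comparing an M-estimator of a window with a threshold is a linear test.

\begin{proof}[Proof of Theorem~\ref{thm:M}]
Let $b^*$ be given by Theorem~\ref{thm:trees} with privacy $\eps/2$, failure probability $\eta/2$ and $H=\log_2N$. Let $\Lambda$ be the least integer exceeding both $2b^*$ and $\frac8\eps\ln\frac{4N}\eta$, and let $\lambda=8\Lambda$. Since $\log^3H=O(L)$, we have $\eps\lambda=O(L+\log^3m)$. In the accuracy analysis we assume $|D|>\lambda$.

\textit{Clipping the tails.} Choose $x_+\in[N]$ by the $\eps/4$-DP exponential mechanism \cite{MT} with loss $\max\{3\Lambda-G_D(z),\,G_D(z+1)-3\Lambda\}$. This loss has sensitivity $1$ and is at most $0$ at the $3\Lambda$-th largest point. So with probability at least $1-\eta/4$, at least $2\Lambda$ points are $\ge x_+$ and at most $4\Lambda$ points are $>x_+$. Choose $x_-$ symmetrically. If $x_->x_+$, output a fixed value. When both choices succeed this does not happen, because $|D|>8\Lambda$. Assume that they succeed, and let $C$ be $D$ with every point clipped to $[x_-,x_+]$. The lowest $2\Lambda$ points of $C$ equal $x_-$, and the highest $2\Lambda$ equal $x_+$.

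\textit{Building the trees.} Fix a property $\theta$ and a threshold $y$, and write $\psi=\psi_y$. If $\psi(x_-)\ge0$ or $\psi(x_+)<0$, the question ``$\theta\ge y$?'' has the same answer on all nonempty datasets in $[x_-,x_+]$ and needs no test. Otherwise, rescale $\psi$ so that $\psi(x_+)-\psi(x_-)=1/2$, and put
\[
Q(G)=\psi(x_-)G(1)+\sum_{x_-<z\le x_+}\big(\psi(z)-\psi(z-1)\big)G(z)-\Lambda\big(\psi(x_-)+\psi(x_+)\big).
\]
Since $|\psi(x_-)|\le1/2$, the coefficients have $\ell_1$ norm at most $1$. At $G=G_D$, the first two terms add up to $\sum_{x\in C}\psi(x)$. Hence
\begin{equation}\label{eq:test}
\theta(W_j(C))\ge y\iff Q(G_D)+j/2\ge0 .
\end{equation}
Binary search for $\theta_i(W_0(C))$ is thus a linear decision tree of depth at most $H$ that depends only on $\theta_i$, $x_-$ and $x_+$. Run Theorem~\ref{thm:trees} on these $m$ trees. Let $y_i$ be the value at the returned leaf, or the threshold at the returned internal node. The whole algorithm is $\eps$-DP by composition.

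\textit{Accuracy.} Suppose that the search also succeeds. At a leaf, $y_i=\theta_i(W_0(C))$. At an internal node, $|Q(G_D)|<\Lambda/2$ and we can apply \eqref{eq:test} with $j=\pm\Lambda$. In both cases
\[
\theta_i(W_{-\Lambda}(C))\le y_i\le\theta_i(W_\Lambda(C)).
\]
Every point of $\trim(D,\lambda,0)$ is at least $x_-$, so clipping can only lower it. Therefore
\[
W_\Lambda(C)\preceq\trim(C,\lambda,0)\preceq\trim(D,\lambda,0).
\]
Symmetrically, $\trim(D,0,\lambda)\preceq W_{-\Lambda}(C)$. This proves \eqref{eq:goal} with total failure probability at most $\eta$.
\end{proof}

\subsection{Intuition}

If the $mH$ tests on the true paths were public, a noise tree of depth about $\log(mH)$ adapted to them would protect all their answers. But the tests are found only by running the searches, and a noise tree prepared for every possible test has depth $\log N$. Algorithm~\ref{alg:grow} resolves this by interleaving the two tasks. A change in one data point can be absorbed into the noise everywhere except in that point's block. Whenever the searches depend noticeably on a block, they are likely to split it. The searches arrive in random order, so the blocks behave like a random binary search tree, which has logarithmic height \cite{Dev}.

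The term $\log N$ is paid only once. Within one class of Lemma~\ref{lem:cover}(a), all tests with a large margin have the same outcome, in every tree. The noise has size $T\approx\log^2(mH)/\eps$. The third logarithm appears because the stopping rule must be smooth at scale $T$ while making no mistake in any round.

\section{Subset-optimal algorithm for many monotone properties}\label{sec:general}

General monotone properties have no linear tests, but most of the cost of composition can still be avoided.

\begin{theorem}\label{thm:general}
For any $m$ monotone properties there is an $\eps$-DP, $(\lambda,1,\beta)$-optimal algorithm with price
\[
\eps\lambda\le L\cdot\exp\Big(O\Big(\sqrt{\log\big(2+\tfrac{m\log L}{L}\big)}\Big)\Big).
\]
In particular, the price is $O(L)$ when $m\le L/\log L$.
\end{theorem}

Fix $\Lambda$, to be chosen below, and let $X=\{D:|D|>2\Lambda\}$. For $D\in X$ and an integer $0\le b\le\Lambda$, let
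\[
V_b(D)=\{y\in[N]^m:\ \theta_i(W_{-b}(D))\le y_i\le\theta_i(W_b(D))\text{ for all }i\}.
\]
For $b>\Lambda$, let $V_b(D)=[N]^m$. A kernel is \emph{$b$-accurate} if each $P_D$ is a probability measure supported on $V_b(D)$. Write $\ell=\ln(2N+1)$. The construction has three ingredients, proved in Appendix~\ref{app:general}.

\medskip\noindent\textbf{Comparing windows.} The valid answers depend only on the approximate distribution function.

\begin{lemma}\label{lem:window}
If $D,D'\in X$ and $b'\ge b+2K(D,D')$, then $V_b(D)\subseteq V_{b'}(D')$.
\end{lemma}

\noindent\textbf{Rounding.} Choosing the roundest valid answer reduces the cost of each property from $\log N$ to $\log\log N$.

\begin{lemma}\label{lem:round}
For every $\kappa>0$ there is a $4\lceil\ell/\kappa\rceil$-accurate kernel that is $(\kappa,\,m\ln(1+\log_2N))$-bounded.
\end{lemma}

\noindent\textbf{Sharing answers.} The remaining cost falls further if each dataset borrows valid answers from nearby datasets.

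\begin{lemma}\label{lem:thin}
Suppose there is a $b$-accurate, $(\kappa,E)$-bounded kernel with $\kappa,E>0$. Then for every integer $k\ge1$ there is a $(b+4k\lceil\ell/\kappa\rceil)$-accurate kernel that is $(5\kappa,\,2E/k+\ln(k+1))$-bounded.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put
\[
E_0=m\ln(1+\log_2N),\quad J=\Big\lceil\sqrt{\log_5(2+E_0/\ell)}\Big\rceil,\quad k=2\cdot5^J,\quad\kappa_i=5^{i-J}\eps/4 .
\]
Apply Lemma~\ref{lem:round} with $\kappa_0$, and then apply Lemma~\ref{lem:thin} $J$ times. The resulting kernel is $(\eps/4,E)$-bounded and $b$-accurate, where
\[
E\le5^{-J^2}E_0+2\ln(k+1)\le\ell+O(J),\qquad
b=4\lceil\ell/\kappa_0\rceil+4k\sum_{i=0}^{J-1}\lceil\ell/\kappa_i\rceil=O(25^J\ell/\eps).
\]
Let $t=\lceil\frac4\eps(E+\ln\frac{10}\eta)\rceil$. Neither $b$ nor $t$ depends on $\Lambda$, so we may set $\Lambda=b+2t$. For $D\in X$, with probability at least $1-\eta$ the algorithm of Lemma~\ref{lem:envelope} returns a point of $V_b(D')$ for some $D'\in X$ with $d(D,D')\le t$. By Lemma~\ref{lem:window}, this point lies in $V_\Lambda(D)$. That is \eqref{eq:goal} with $\lambda=2\Lambda=O(25^JL/\eps)$.
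\end{proof}

\begin{remark}\label{rem:all}
The price never needs to exceed $O(L^2)$. With probability $1-\eta$, the binary tree mechanism \cite{DNPR,CSS} yields a dataset $\hat D$ with $K(D,\hat D)\le s$ for an integer $s=O(L^2/\eps)$. Take $\Lambda=2s$ and $\lambda=5s$. By Lemma~\ref{lem:window}, evaluating all monotone properties on $W_0(\hat D)$ gives \eqref{eq:goal}.
\end{remark}

\section{Lower bounds}

We now show how far these results can be improved or extended. For datasets in $[-R,R]^2$, call a property monotone if it does not decrease when both marginals move up in the order $\preceq$. This implies monotonicity under multivariate stochastic dominance. The Lipschitz condition in the plane uses the $\ell_\infty$ norm.

\begin{theorem}\label{thm:lower}
Let $\eps\le1/4$ and $\alpha<\infty$. The following hold for $\eps$-DP, $(\lambda,\alpha,\beta)$-optimal algorithms.
\begin{enumerate}
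\item[(a)] There are $m$ quantiles whose price is $\Omega(L+\log^2\min\{m,R/\beta\})$.
\item[(b)] If $m\le(R/\beta)^{1/4}$, there are $m$ monotone properties of planar data whose price is $\Omega(mL)$. There are also $m$ Lipschitz properties of real data, not required to be monotone, with this price.
\item[(c)] An algorithm that works for every family of $m$ monotone M-estimators, and accesses them only by evaluating them on subsets of its input, has price $\Omega(mL)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In part (a), the term $L$ is the standard packing bound, and the other term is a reduction from the continual counting lower bound of \cite{HL,BDL}. Part (b) stores the $m$ answers in an erasure code. In the plane, the code is placed on a decreasing line, where monotonicity imposes no constraint. Parts (b) and (c) are tight, by running the algorithm of \cite{LRSS} once for each property.

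\section{Conclusion}

Monotonicity on the real line does not reduce the price of subset optimality for one property, but it removes most of the cost of composition. The optimal price is $\Theta(L)$ for up to $\exp(L^{1/3})$ monotone M-estimators and for up to $L/\log L$ arbitrary monotone properties. It is $\Theta(L^2)$ once $m$ is polynomial in $R/\beta$. Between these ranges our bounds do not match. We leave open whether $\log^3m$ can be replaced by $\log^2m$, whether an additive bound holds for all monotone properties, and whether the bounds can be attained in polynomial time.

\appendix

\section{Proofs of the leakage tools}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:envelope}}

Each weight changes by a factor of at most $e^{\eps/2}$ between neighboring datasets, and so does the sum of the weights. This proves privacy.

Let $D\in X$ and $t=\frac4\eps(E+\ln\frac{10}\eta)$. Taking $D'=D$ shows that the total weight is at least $1/2$. If $y$ violates the conclusion, its weight comes from datasets at distance more than $t$. Group these datasets into shells with distances in $(t+4j/\eps,\,t+4(j+1)/\eps]$. The total weight of such $y$ is at most
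\[
\sum_{j\ge0}e^{-\eps t/2-2j}\,e^{\eps t/4+j+1+E}\le5e^{E-\eps t/4}=\eta/2 .
\]
Their total probability is therefore at most $\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

Let $s=\lfloor r/\rho\rfloor$. If $s=0$, then $K\le2r\le2\rho$ on the whole ball and one class suffices. Assume $s\ge1$, and fix a partition of $[N]$ into $q$ intervals, which we call cells.

Each $D\in B(D_0,r)$ is obtained by adding a multiset $D^+$ and removing a multiset $D^-$, with $|D^+|+|D^-|\le r$. Mark the $\rho$-th, $2\rho$-th, \dots\ largest points of each. The \emph{signature} of $D$ records how many marked points of $D^+$, and how many of $D^-$, lie in each cell. There are at most $s$ marked points, so there are at most $\binom{2q+s}{s}$ signatures. The classes are the sets of datasets with the same signature.

If exactly $j$ marked points of $D^+$ are at least $z$, then $j\rho\le G_{D^+}(z)<(j+1)\rho$, and likewise for $D^-$. For a cell $I$, let $s_I$ be its number of marked points, except that $s_I=0$ when $I$ is a singleton. Two datasets with the same signature satisfy
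\[
|G_D(z)-G_{D'}(z)|\le(2+s_I)\rho\qquad\text{for }z\in I .
\]

For (a), take all cells to be singletons and use $\binom{2N+s}{s}\le(2N+1)^s$.

For (b), consider the measure $\sum_i|\nu_i|$, which has mass at most $M$. Scan $[N]$ from the left. Repeatedly take a maximal, possibly empty, run of mass at most $1/s$, followed by one singleton. Each such pair has mass more than $1/s$, so $q\le2Ms+1$. Hence $\binom{2q+s}{s}\le(e(4M+3))^s\le(20M)^s$. Within a class,
\[
\sum_z|\nu_i(z)|\,|G_D(z)-G_{D'}(z)|\le2\rho+\rho\sum_I s_I/s\le3\rho .
\]
This proves (b). \qed

\section{Proofs for private decision trees}\label{app:trees}

\subsection{Proof of Lemma~\ref{lem:good}}

\textit{Conditions (G1) and (G2).} The first fails with probability at most $me^{-n/m}\le0.1$. For the second, $\EE e^{|\xi_\omega|/(2\sigma)}=2$ and $T\ge6\sigma h$. Markov's inequality and a union bound over the $3^h$ addresses of length $h$ give failure probability at most $(6e^{-3})^h\le0.1$. From now on, fix noise values that satisfy (G2). Then $\|Z\|_\infty\le T$ in every round, so the noise changes each test by at most $T$.

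\textit{Condition (G3).} If $|Q_{v_j}(G_D)|\le2\rho$, then $a_j\ge20nH$. The probability of selecting a node after the first such $v_j$ is $1/S_j\le1/(20n)$. If $|Q_{v_j}(G_D)|>2b$, then $p_j\le a_j\le e^{-(b-T)/T}\le1/(20nH)$, and there are at most $H$ such nodes on the path. Over all $n$ rounds, (G3) fails with probability at most $0.1$.

\textit{Blocks of depth $h$ are not hit.} Let $\mu_t(z)$ be the probability that $z_t=z$, given the earlier rounds, and let $\mu=\mu_1$. In the first round $Z=0$. In any round, each $a_j$ and each finite $S_j$ is within a factor $e$ of its value at $Z=0$. Each $p_j$ is then within a factor $e^3$ of its value at $Z=0$, so
\[
e^{-3}\mu\le\mu_t\le e^3\mu .
\]
Suppose a block $I$ is split at a point drawn from $\mu(\cdot\mid I)$, giving blocks $I_-$ and $I_+$. The expectation of $(\mu(I_-)^2+\mu(I_+)^2)/\mu(I)^2$ is the probability that the first of three independent draws is the strict maximum or the strict minimum. This is at most $2/3$. The ratio never exceeds $1$, and $\mu_t(\cdot\mid I)\ge e^{-6}\mu(\cdot\mid I)$. So for a point drawn from $\mu_t(\cdot\mid I)$, the expected ratio is at most $\zeta=1-e^{-6}/3$. It follows that
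\[
\Phi=\sum_{\text{blocks }I_\omega}\zeta^{-|\omega|}\mu(I_\omega)^2
\]
is a supermartingale, with initial value at most $1$. At the start of any round there are at most $n$ blocks. By Cauchy--Schwarz, those of depth $h$ have total $\mu$-mass at most $\sqrt{n\zeta^h\Phi}$. The probability that some $z_t$ falls in a block of depth $h$ is thus at most $ne^3\sqrt{n\zeta^h}$. Since $n\ge3$, this is at most $0.1$ when $C_0$ is large enough.

\textit{Condition (G4).} By \eqref{eq:chi}, $\sum_i\gamma_i\le3$, so $\chi_t$ has mass at most $3$. Given the earlier rounds and the tree picked, the selected index $j$ is at least $i$ with probability $1/S_{i-1}$. Hence
\[
\EE\gamma_i\le p_i+\frac{2a_i}{S_i}\cdot\frac1{S_{i-1}}=3p_i .
\]
Averaging over the tree gives $\EE\chi_t\le3\mu_t$, conditionally on the earlier rounds.

Fix $\omega\in\{-,+\}^h$. Let $J_t$ be the unique block at the start of round $t$ whose address is a prefix of $\omega$. For $x\in[0,3]$ we have $1\le e^{x/8}\le1+x/6$. So, conditionally on the earlier rounds,
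\[
\EE\big[e^{\chi_t(J_t)/8}\,2^{-\ind{z_t\in J_t}}\big]\le1+\frac{\EE\chi_t(J_t)}6-\frac{\mu_t(J_t)}2\le1 .
\]
The product of the bracketed terms over all rounds therefore has expectation at most $1$. Except with probability $2^{-h}\le0.1$, this product is at most $4^h$ for all $2^h$ choices of $\omega$. If no block of depth $h$ is hit, each event $z_t\in J_t$ increases the depth of $J_t$, so there are at most $h$ such events. Then
\[
\sum_t\chi_t(J_t)\le8\ln(2^h4^h)\le17h .
\]
For each location $x$ there is one $\omega$ such that $I_t(x)=J_t$ whenever $I_t(x)$ is nonempty. This gives (G4). The five failure probabilities add up to at most $1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:leak}}

\textit{Partitioning the ball.} Partition $B(D_0,r)$ by Lemma~\ref{lem:cover}(a) with parameter $\rho$. There are at most $e^{\eps r/12}$ classes. In each class fix one dataset $D^\circ$, and let $\mathcal V$ be the set of at most $mH$ internal nodes on its paths. Refine the class by Lemma~\ref{lem:cover}(b), with parameter $T/3$ and the vectors $\nu_v$ for $v\in\mathcal V$. This gives at most $e^{\eps r/12}$ subclasses of each class.

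Fix a subclass and a member $D^*$ of it. We will show that every $D$ in the subclass satisfies
\begin{equation}\label{eq:dom}
P_D(y)\le e^{\eps r/12}\Pr[\text{Algorithm~\ref{alg:grow} outputs $y$ on }D^*]\qquad\text{for all }y .
\end{equation}
The run on the right need not be good. Summing over $y$ and over the subclasses then gives the required bound $e^{\eps r/4}$.

A \emph{transcript} $\pi$ lists the tree, the selected node and the location drawn in each round. It determines all the splits and the output. Consider a pair $(\xi,\pi)$ that forms a good run on $D$. Tests differ by at most $2\rho$ within a class. By (G3), every selected node therefore lies on the paths of both $D^*$ and $D^\circ$. In particular, all tests that enter its selection probability belong to $\mathcal V$.

\textit{Shifting the noise.} Let $u=G_D-G_{D^*}$. Let $x_1,\dots,x_s$, with $s\le2r$, be the points in which the two datasets differ, listed with multiplicity. For an interval $I$, let $s(I)$ be the number of these points in $I$. Then $\max_Iu-\min_Iu\le s(I)$. Let $\bar u(I)$ be the point of $[\min_Iu,\max_Iu]$ nearest to zero. An empty interval inherits the value of its parent. Since $u(N+1)=0$, we have $\bar u(I_\emptyset)=0$.

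For each interval $I_{\omega'}$ that $\pi$ creates by splitting $I_\omega$, put
\[
\xi^*_{\omega'}=\xi_{\omega'}+\bar u(I_{\omega'})-\bar u(I_\omega),
\]
and leave the other noise values unchanged. The shift $\xi^*-\xi$ depends only on $\pi$, $D$ and $D^*$. Each of the three children of $I_\omega$ is shifted by at most $s(I_\omega)$, and each $x_l$ lies in at most $h$ blocks that are split. So $\|\xi^*-\xi\|_1\le6hr$, and the joint Laplace density $f$ satisfies
\begin{equation}\label{eq:density}
f(\xi)\le e^{6hr/\sigma}f(\xi^*).
\end{equation}

\textit{Comparing the selections.} Fix round $t$. Let $Z$ and $Z^*$ be the noise functions at its start under $\xi$ and $\xi^*$, and let $e_t=(G_D+Z)-(G_{D^*}+Z^*)$. The shifts telescope, so $e_t(z)=u(z)-\bar u(I)$ on each current interval $I$. Thus $e_t$ vanishes on singletons, and $|e_t|\le s(I)$ on each block $I$. Also $|e_t(z)|\le|u(z)|$, because $\bar u(I)$ lies between $0$ and $u(z)$.

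Suppose that round $t$ selects $v_j$. For internal nodes $v_i$ with $i\le j$, put $\delta_i=|\langle\nu_{v_i},e_t\rangle|/T$. The bound $|e_t|\le|u|$ and the choice of subclass give $\delta_i\le1$. The bound on blocks gives
\[
\delta_i\le\frac1T\sum_{l=1}^s|\nu_{v_i}|(I_t(x_l)).
\]
Use stars for the quantities computed from $(D^*,\xi^*)$. Then $e^{-\delta_i}\le a_i^*/a_i\le e^{\delta_i}\le1+2\delta_i$. For $j'\le\min\{j,k\}$, this implies $\ln(S^*_{j'}/S_{j'})\le2\sum_{i\le j'}\delta_ia_i/S_{j'}$. By the formulas for $p_j$ and by \eqref{eq:chi},
\[
\ln\frac{p_j}{p_j^*}\le2\sum_{i\le\min\{j,k\}}\gamma_i\delta_i\le\frac2T\sum_{l=1}^s\chi_t(I_t(x_l)).
\]
The probabilities of picking the tree and of drawing the location are the same in both runs. Summing over rounds and using (G4), we get
\begin{equation}\label{eq:select}
\Pr\nolimits_D[\pi\mid\xi]\le e^{68hr/T}\,\Pr\nolimits_{D^*}[\pi\mid\xi^*].
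\end{equation}

Since $T\ge6\sigma h$, the exponents in \eqref{eq:density} and \eqref{eq:select} add up to at most $18hr/\sigma=\eps r/12$. Multiply the two inequalities. For fixed $\pi$, integrate over those $\xi$ for which the run is good, noting that $\xi\mapsto\xi^*$ is a translation. Summing over the transcripts with output $y$ gives \eqref{eq:dom}. \qed

\section{Proofs for general monotone properties}\label{app:general}

\subsection{Proof of Lemma~\ref{lem:window}}

For $u+v>0$, let $\phi(u,v)$ be $0$ if $u\le0$, be $1$ if $v\le0$, and be $u/(u+v)$ otherwise. On this domain, $u'\ge u$ and $v'\le v$ imply $\phi(u',v')\ge\phi(u,v)$. The fraction of points of $W_j(D)$ that are at least $z$ equals
\[
\phi\big(G_D(z)-\Lambda+j,\ \ G_D(1)-G_D(z)-\Lambda-j\big).
\]
Replacing $D$ by $D'$ changes each argument by at most $2K(D,D')$. So $W_j(D)\preceq W_{j'}(D')$ whenever $j'\ge j+2K(D,D')$, and the same holds with $D$ and $D'$ exchanged. If $b'\le\Lambda$, this gives $W_{-b'}(D')\preceq W_{-b}(D)$ and $W_b(D)\preceq W_{b'}(D')$, and the claim follows from monotonicity. If $b'>\Lambda$, the claim is trivial. \qed

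\subsection{Proof of Lemma~\ref{lem:round}}

Let $\rho=\lceil\ell/\kappa\rceil$. The set $V_{4\rho}(D)$ is a product of nonempty integer intervals. In each interval choose the unique integer divisible by the largest power of two, and let $P_D$ be the point mass at the resulting vector.

Partition $X\cap B(D_0,r)$ into at most $e^{\kappa r}$ classes by Lemma~\ref{lem:cover}(a). Fix $D^*$ in one class. By Lemma~\ref{lem:window}, the $i$-th interval of every $D$ in the class contains $y_i^*=\theta_i(W_0(D^*))$. Suppose the integer chosen from this interval is an odd multiple of $2^j$. Then the interval lies strictly between two consecutive multiples of $2^{j+1}$. These two multiples are determined by $y_i^*$ and $j$, and the chosen integer is their midpoint. Since $0\le j\le\log_2N$, the class produces at most $(1+\log_2N)^m$ different vectors. \qed

\subsection{Proof of Lemma~\ref{lem:thin}}

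Let $P$ be the given kernel, and put $\rho=\lceil\ell/\kappa\rceil$ and $s=E/(\kappa k)$. For $D\in X$ and an integer $j\ge0$, define
\[
U_{D,j}(y)=\ind{y\in V_{b+4\rho j}(D)}\max_{D'\in X\cap B(D,js)}P_{D'}(y),\qquad M_j(D)=\sum_yU_{D,j}(y).
\]
Then $M_0(D)=1$ and $M_j(D)\le e^{\kappa js+E}$. The quantity $M_j(D)e^{-2\kappa js}$ equals $1$ at $j=0$ and is less than $1$ for $j>k$. So it has a maximizer $j(D)\le k$ over all $j\ge0$. Define
\[
P'_D=U_{D,j(D)}/M_{j(D)}(D).
\]
This kernel is $(b+4k\rho)$-accurate.

To bound its leakage, partition $X\cap B(D_0,r)$ by Lemma~\ref{lem:cover}(a), and then by the value of $j(D)$. There are at most $(k+1)e^{\kappa r}$ classes. Fix a class, with common value $j$, and let $D^*$ minimize $M_j$ over it. Put $t=\lfloor2r/s\rfloor+1$. For $D$ in the class, we have $B(D,js)\subseteq B(D^*,(j+t)s)$. Lemma~\ref{lem:window} gives $V_{b+4\rho j}(D)\subseteq V_{b+4\rho(j+t)}(D^*)$. Hence
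\[
P'_D\le U_{D^*,j+t}/M_j(D^*).
\]
The right side does not depend on $D$. Because $j=j(D^*)$ is a maximizer, its mass is at most $e^{2\kappa ts}\le e^{4\kappa r+2E/k}$. Summing over the classes gives $(k+1)e^{5\kappa r+2E/k}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the following form of the packing argument \cite{HT}.

\begin{lemma}\label{lem:pack}
Let $\Gamma$ be a set of $q$ reals that are pairwise at least $\beta$ apart. Let $P_*$ and $P_o$, for $o\in\Gamma^k$, be probability measures on $\mathbb R^k$. Suppose that $P_o\le e^tP_*$ and $\EE_{y\sim P_o}\|y-o\|_1\le k\beta$ for every $o$. Then $t\ge k\ln(q/60)$.
\end{lemma}

\begin{proof}
By Markov's inequality, the $\ell_1$ ball of radius $2k\beta$ around $o$ has $P_*$-measure at least $e^{-t}/2$. Any $y$ lies in at most
\[
e^{2k}\sum_oe^{-\|y-o\|_1/\beta}\le\Big(\frac{2e^2}{1-1/e}\Big)^k\le30^k
\]
of these balls. Hence $q^ke^{-t}/2\le30^k$.
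\end{proof}

\subsection{Part (a)}

On a dataset of $\lambda+1$ copies of a point $o$, every quantile equals $o$ and $\Delta=0$. Apply Lemma~\ref{lem:pack} with $k=1$, $q=\lfloor2R/\beta\rfloor$, and $P_*$ the output distribution on the empty dataset. Group privacy gives $t=\eps(\lambda+1)$, so $\eps\lambda=\Omega(L)$ for any family of quantiles.

For the second term we use the following case of \cite[Theorem 2]{BDL}; see also \cite{HL}. \emph{Any algorithm that takes $x\in\{0,1\}^s$, is $\frac12$-DP with respect to changing one bit, and estimates all prefix sums of $x$ has expected maximum error $\Omega(\log^2s)$ on some input.} By symmetry, the same holds for the suffix sums $\Sigma_j=\sum_{i\ge j}x_i$.

Let $s=\lfloor\min\{\sqrt m,(R/\beta)^{1/3}\}\rfloor$ and $g=\lfloor1/(4\eps)\rfloor\ge1/(8\eps)$. If $\lambda\ge sg$, then $\eps\lambda\ge s/8$ and we are done, so assume $\lambda<sg$. Put $z_j=-R+2Rj/s$ for $0\le j\le s$. Encode $x$ by a dataset $D$ with $g(4s+x_j)$ copies of $z_j$ for $j\in[s]$, and with enough copies of $z_0$ that $|D|=4s(s+1)g$. Changing one bit changes $D$ by distance $2g$, so an $\eps$-DP algorithm on $D$ is $\frac12$-DP in $x$.

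For $j,k\in[s]$, let $\theta_{j,k}$ be the $\tau$-quantile with $\tau|D|=g(4s(s-j+1)+k)$. Repeat quantiles if necessary to obtain $m$ of them. The score $G_D(y)-\tau|D|$ equals $g(\Sigma_j-k)$ at $y=z_j$. It is at least $3sg$ at $y=z_{j-1}$, and at most $-3sg$ for $y>z_j$. Each deletion changes it by at most $1$. So $\theta_{j,k}(D)$ is $z_j$ if $\Sigma_j\ge k$ and is $z_{j-1}$ otherwise. Moreover, $\Delta=0$ whenever $g|\Sigma_j-k|>\lambda$.

Estimate $\Sigma_j$ by the number of $k$ for which the estimate of $\theta_{j,k}$ exceeds $(z_{j-1}+z_j)/2$. For each $j$, at most $2\lambda/g+1$ values of $k$ have $\Delta>0$. Each of the other estimates falls on the wrong side with probability at most $\beta s/R$. The expected maximum error is therefore at most
\[
2\lambda/g+1+s^3\beta/R\le2\lambda/g+2 .
\]
Hence $\eps\lambda\ge\Omega(\log^2s)-O(1)$. Together with $\eps\lambda=\Omega(L)$, this proves (a).

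\subsection{Part (b)}

Choose a prime $q$ between $\frac12(R/\beta)^{1/3}$ and $(R/\beta)^{1/3}$. Then $q\ge2m$. Identify $\mathbb F_q^2$ with a grid of $q^2$ points in $[0,R]$ with spacing $\delta=R/q^2\ge q\beta$. Put $k=\min\{m,\lambda\}$ and $w=\lceil\lambda/k\rceil$. For a polynomial $f$ over $\mathbb F_q$ of degree less than $k$, let $D_f$ contain $w$ copies of the grid point $(j,f(j))$ for each $j\in[2k]$. Then $2\lambda\le|D_f|\le4\lambda$. Let $o_i(f)\in\{0,\beta,\dots,(q-1)\beta\}$ be $\beta$ times the $i$-th coefficient of $f$.

Let $\mathcal S$ be the family of datasets obtained from some $D_f$ by deleting at most $\lambda$ points. Each $S\in\mathcal S$ retains at least $k$ distinct points, so its support determines the polynomial, which we call $f_S$. For a planar dataset $D$ with marginals $D^1$ and $D^2$, define
\begin{align*}
t(S,D)&=\min\{t\ge0:\ S\preceq D^1+t\ \text{ and }\ {-S}\preceq D^2+t\},\\
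\theta_i(D)&=\max\Big\{0,\ \max_{S\in\mathcal S}\big(o_i(f_S)-t(S,D)\big)\Big\}\qquad(i\le k),
\end{align*}
and let $\theta_i=0$ for $k<i\le m$. These properties are monotone and $1$-Lipschitz, because each $-t(S,\cdot)$ is.

For a real dataset $S'$, let $\hat S'=\{(x,-x):x\in S'\}$. Suppose that $S,S'\in\mathcal S$ and $t(S,\hat S')<\delta$. Both datasets lie on a grid with spacing $\delta$, so $S\preceq S'$ and $-S\preceq-S'$. They then have the same empirical distribution, and $f_S=f_{S'}$. Since $o_i<\delta$ and $t(S',\hat S')=0$, it follows that $\theta_i(\hat S')=o_i(f_{S'})$ for every $S'\in\mathcal S$ and $i\le k$. In particular, $\Delta_{\theta_i}(\hat D_f,\lambda)=0$.

Apply Lemma~\ref{lem:pack} to the first $k$ coordinates of the output on the datasets $\hat D_f$, with $P_*$ their distribution on the empty dataset. This gives $4\eps\lambda\ge k\ln(q/60)$. Since $q$ is large and $\eps\le1/4$, the case $k=\lambda$ is impossible. So $k=m$ and $\eps\lambda=\Omega(mL)$. The same argument applies to the $1$-Lipschitz properties $D\mapsto\theta_i(\hat D)$ of real data.

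The construction depends on $\lambda$, but $\Delta$ is nondecreasing in $\lambda$. The family built for the largest excluded value of $\lambda$ therefore excludes all smaller values as well.

\subsection{Part (c)}

Let $\Gamma\subset[-R,R]$ consist of $\lfloor2R/\beta\rfloor$ points with spacing $\beta$. For $o\in\Gamma^m$, put $\theta_i^o(D)=\max\{o_i,\min D\}$. This is a $1$-Lipschitz monotone M-estimator, with $\psi_y=0$ for $y\le o_i$ and $\psi_y(x)=\ind{x\ge y}-1$ for $y>o_i$.

Let $D_0$ consist of any positive number of copies of $R$. Every $\theta_i^o$ equals $R$ on every nonempty subset of $D_0$. So the algorithm's output distribution $P_*$ on $D_0$ does not depend on $o$. Let $D_1$ be $D_0$ together with $\lambda+1$ copies of $-R$. Then $\theta_i^o(D_1)=o_i$ and $\Delta_{\theta_i^o}(D_1,\lambda)=0$. Let $P_o$ be the output distribution on $D_1$ with the properties $\theta^o$. Privacy for this family gives $P_o\le e^{\eps(\lambda+1)}P_*$, and Lemma~\ref{lem:pack} yields $\eps\lambda=\Omega(mL)$. \qed

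\end{document}
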